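# A Short Proof of the Limit Theorems for Case-Based Learning with Similar Acts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guerdjikova (2004) determines the long-run choices of a case-based decision-maker on $[0,1]$ whose similarity function decreases with distance and is either concave, or concave up to distance $1/l$ and zero from there on. I prove her three propositions from a single lemma: the number of times an act is used, multiplied by its shortfall from the best limit average, is asymptotically the same for all recurrently available acts. The lemma needs only the strong law of large numbers and replaces the three theorems on which the original proofs rely. Two implicit hypotheses are made explicit, because the statements fail without them: an interior first act in the concave case, and distinct corner means for the probability equalities in the second proposition.

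## 1 Introduction

In the case-based decision theory of Gilboa and Schmeidler (1995), an act is judged by how far the past payoffs of similar acts exceeded an aspiration level. Gilboa and Schmeidler (1996) study a repeated problem with finitely many acts, each similar only to itself. They find that suitably adapted aspirations lead to expected utility maximization in the long run.

Guerdjikova (2004) lets the acts form the interval $[0,1]$, with similarity decreasing in distance. She reaches two conclusions:

1. With concave similarity, an interior first act and high initial aspirations, only the corners $0$ and $1$ are chosen after the first period. A high first payoff makes the decision-maker switch between them forever.
2. Suppose that similarity is concave up to distance $1/l$ and zero from there on. An ambitious decision-maker who starts at $0$ and breaks ties by proximity learns the best of the acts $0,1/l,\dots,1$.

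Her proofs first confine choice to a finite set. They then invoke both theorems of Gilboa and Schmeidler (1996) and a theorem of Gilboa and Pazgal (2001).

This note simplifies both stages. The first becomes an induction from one period to the next. Its two ingredients, convexity when no act is satisfactory and a rising aspiration level otherwise, are Guerdjikova's. The second stage becomes one elementary lemma, which serves both similarity functions and both adaptation rules. No result of case-based decision theory is assumed. The strong law is the only probabilistic theorem used, apart from one step on equal corner means, a case that the original proof does not settle.

The principle that frequencies are inversely proportional to shortfalls goes back to Gilboa and Schmeidler (1997) and Gilboa and Pazgal (2001). I derive it by examining the last time an act was chosen, a standard device in the analysis of bandits. Guerdjikova (2008) is a later journal treatment, which I know only from its abstract. Numbering and comparisons refer to the 2004 note.

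## 2 The Model

In each period $t=1,2,\dots$ the decision-maker picks $a_t\in[0,1]$ and receives utility $u_t$. The $k$-th use of act $a$ yields $Y_{a,k}$. These variables are independent, and for each $a$ they have a common continuous distribution with bounded support and mean $\mu_a$. This is the usual way of realizing the law $P$ of the decision path (Lattimore and Szepesvári 2020, Section 4.6).

Let $n_t(a)$ be the number of uses of $a$ before period $t$. If $n_t(a)>0$, let $X_t(a)$ be their average utility, and let $X_t$ be the largest of these averages.

Fix an initial aspiration level $\bar u_1$ and $\beta\in(0,1)$. For $t\ge2$, aspirations follow either the realistic rule
$$\bar u_t=\beta\bar u_{t-1}+(1-\beta)X_t \tag{1}$$
or the ambitious rule
$$\bar u_t=\begin{cases}\beta\bar u_{t-1}+(1-\beta)X_t,&t\notin N,\\ X_t+h,&t\in N.\end{cases}\tag{2}$$
Here $h>0$, and $N\subset\mathbb N$ is infinite and sparse, that is, of density zero. Under (1), put $N=\emptyset$.

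Similarity is $s(a;b)=f(|a-b|)$, where $f:[0,1]\to[0,1]$ satisfies $f(0)=1$ and $f(1)=0$. The cumulative utility of $a$ is
$$U_t(a)=\sum_{\tau<t}s(a;a_\tau)(u_\tau-\bar u_t)=\sum_b V_t(b)\,s(a;b),$$
where $V_t(b)=n_t(b)\,(X_t(b)-\bar u_t)$, and $V_t(b)=0$ if $n_t(b)=0$. The act $a_1$ is given. For $t\ge2$, the act $a_t$ maximizes $U_t$.

The limit frequency of an act or a set of acts is denoted by $\pi(\cdot)$. Every assertion about $\pi$ includes the existence of the limit.

## 3 Learning When Similarity Is Concave

**Assumption 1.** The function $f$ is strictly decreasing and concave, and $a_1=\bar a\in(0,1)$.

Ties may be broken in any way. Define the events
$$\tilde S=\{u_1<\max\{\mu_0,\mu_1\}\},\qquad B=\Big\{\pi\Big(\arg\max_{a\in\{0,1\}}\mu_a\Big)=1\Big\},$$
$$R=\Big\{\frac{\pi(0)}{\pi(1)}=\frac{\mu_1-u_1}{\mu_0-u_1}\ \text{ and }\ \pi(a)=0\text{ for all }a\notin\{0,1\}\Big\}.$$

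**Proposition 1.** *Suppose Assumption 1 and rule (1). For every $\varepsilon>0$ there is a $\bar u_0$ such that, whenever $\bar u_1\ge\bar u_0$,*
$$P(B)\ge(1-\varepsilon)P(\tilde S)\qquad\text{and}\qquad P(R)=1-P(\tilde S).$$

**Proposition 2.** *Suppose Assumption 1 and rule (2). Suppose also that $\bar u_1$ exceeds the largest possible utility of $\bar a$, or that the first revision of aspirations is ambitious. Then, almost surely, $B$ occurs on $\tilde S$ and $R$ occurs outside $\tilde S$. If $\mu_0\ne\mu_1$, then*
$$P(B)=P(\tilde S)\qquad\text{and}\qquad P(R)=1-P(\tilde S).$$

An ambitious first revision means $2\in N$ here, and is written $1\in N$ in the original.

The original statements leave $\bar a\in(0,1)$ and, in Proposition 2, $\mu_0\neq\mu_1$ implicit. Neither condition can be dropped. If $\mu_0=\mu_1$, then $P(B)=1$ whatever the value of $P(\tilde S)$. If $\bar a$ is a corner, its first payoff is averaged with later ones and the formula for $P(R)$ can fail. Remark 2 in the Appendix treats that case.

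## 4 Allowing for Convexities in the Similarity Function

**Assumption 2.** For some integer $l>1$, the function $f$ is strictly decreasing and concave on $[0,1/l]$ and vanishes on $[1/l,1]$.

**Assumption 3.** The first act is $a_1=0$. For $t\geq 2$, the act $a_t$ is a maximizer of $U_t$ nearest to $a_{t-1}$.

**Proposition 3.** *Suppose Assumptions 2 and 3 and rule (2). For every $\bar u_1\in\mathbb R$ and $\beta\in(0,1)$, almost surely*
$$\pi\Big(\arg\max\big\{\mu_a : a\in\{0,\tfrac1l,\tfrac2l,\dots,1\}\big\}\Big)=1.$$

Here the first act lies on the grid and is chosen infinitely often, so its first payoff has no lasting effect on aspirations.

## 5 Conclusion

Under the assumptions above, the similarity function selects a finite set of acts, and one balance relation determines their frequencies. If the best limit average equals the best mean in the set, and every act in the set keeps being tried, the inferior ones have frequency zero. If a lucky first payoff holds that average above all the means, every act in the set has positive frequency.

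## Appendix

**Remark 1.** Every period $t\ge2$ is of one of two kinds.

- In an *unsatisfactory* period, $X_t\le\bar u_t$, so $V_t(b)\le0$ for every $b$.
- In a *satisfactory* period, $X_t>\bar u_t$, so $V_t(b)>0$ for some $b$. Then $t\notin N$, and $\bar u_t$ lies strictly between $\bar u_{t-1}$ and $X_t$. Hence
$$d:=\bar u_t-\bar u_{t-1}>0,\qquad V_t(b)=V_{t-1}(b)-d\,n_t(b)\quad\text{for }b\ne a_{t-1}.\tag{3}$$

Now let $G$ be a fixed finite set with $a_t\in G$ for all $t\ge2$. Almost surely, every act that is ever tried has a limit average $x_a=\lim X_t(a)$. Indeed, the average is eventually constant if $a$ is used finitely often, and otherwise $x_a=\mu_a$ by the strong law. Put
$$x=\lim X_t=\max_a x_a,\qquad g_a=x-x_a\ge0 .$$
The maximum runs over all tried acts, including $a_1$.

**Lemma (balance).** *Suppose that $a_t\in G$ for $t\geq2$, and that $U_t(a)-V_t(a)$ is bounded in $t$ for each $a\in G$. Under either rule, the following hold almost surely.*

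*(i) Any two tried acts $a,b\in G$ satisfy $g_an_t(a)-g_bn_t(b)=o(t)$.*

*(ii) Suppose every act of $G$ is chosen infinitely often. If $x=\max_G\mu_a$, then $\pi(\arg\max_G\mu_a)=1$. If $x>\max_G\mu_a$, then $\pi(a)$ is proportional to $1/(x-\mu_a)$ on $G$.*

*(iii) Under rule (2), every act of $G$ is chosen infinitely often.*

**Proof.** (i) Both rules give
$$|\bar u_t-x|\le\beta|\bar u_{t-1}-x|+|X_t-x|+h\mathbf 1_N(t).$$
Thus $\bar u_t$ is bounded, and summation yields $(1-\beta)\sum_{\tau\le t}|\bar u_\tau-x|=o(t)$. For each tried $a\in G$, the definition of $V_t$ gives
$$\tfrac1t\,|U_t(a)+g_an_t(a)|\le|\bar u_t-x|+o(1).$$
Fix $\eta>0$, and call $t\geq 2$ *regular* if the left side is at most $\eta$ for all tried $a\in G$. By the last two estimates, the number $I_t$ of irregular periods before $t$ is $o(t)$.

Let $\tau$ be the last regular period before $t$ in which $a$ was chosen. Since $U_\tau(a)\ge U_\tau(b)$,
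$$g_an_\tau(a)\le g_bn_\tau(b)+2\eta\tau\le g_bn_t(b)+2\eta t .$$
Moreover $n_t(a)\le n_\tau(a)+1+I_t$. If no such $\tau$ exists, then $n_t(a)\le I_t$. In both cases
$$g_an_t(a)\le g_bn_t(b)+2\eta t+o(t).$$
As $\eta$ is arbitrary and $a$ and $b$ can be exchanged, (i) follows.

(ii) Here $g_a=x-\mu_a$. In the first case, apply (i) with $g_b=0$: every act with $g_a>0$ has $n_t(a)=o(t)$. In the second case all $g_a$ are positive, and the claim follows from (i) and $\sum_{a\in G}n_t(a)=t+O(1)$.

(iii) Since $G$ is finite, $n_t(a_t)\to\infty$. Along $t\in N$, therefore,
$$\max_aU_t(a)=U_t(a_t)\le-h\,n_t(a_t)+O(1)\to-\infty .$$
An act of $G$ chosen only finitely often would have bounded $U_t$, which is a contradiction. ∎

### Proof of Proposition 1

Step 1 confines choice to the corners, Step 2 shows that both are sampled, and Step 3 applies the lemma. Step 4 is needed only when $\mu_0=\mu_1$.

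**Step 1.** *Under either rule, if $\bar u_2>u_1$, then $a_t\in\{0,1\}$ for all $t\ge2$.*

Each $s(\cdot;b)$ is concave, being a decreasing concave function of the convex function $|\cdot-b|$. I show by induction on $t\geq2$ that $c=a_t$ is a corner and that
$$V_t(b)\le0\ \text{ for }b\ne c,\qquad W_t(c)\ge W_t(1-c),\quad\text{where }W_t=\sum_{b\ne c}V_t(b)\,s(\cdot;b).\tag{4}$$

Suppose $t$ is unsatisfactory, as $t=2$ is. Since $\bar a$ has not been repeated, $X_\tau\ge u_1$ and hence $\bar u_\tau>u_1$ for $2\le\tau\le t$. So $V_t(\bar a)<0$. Thus $U_t$ is a sum of convex functions, and the summand $V_t(\bar a)s(\cdot;\bar a)$ is not affine. It follows that $U_t$ is convex and nonconstant, so $c=a_t$ is a corner. Then (4) holds because
$$W_t(c)\ge U_t(c)\ge U_t(1-c)=W_t(1-c).$$

Suppose $t$ is satisfactory, and put $c=a_{t-1}$. By (3), the weights $V_t(b)$ with $b\ne c$ remain nonpositive, so $V_t(c)>0$. Also by (3), the difference $W(c)-W(1-c)$ changes between $t-1$ and $t$ by
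$$d\,\big[\,n_t(1-c)+s(1-c;\bar a)-s(c;\bar a)\,\big].$$
The bracket is nonnegative if $n_t(1-c)\ge1$. Otherwise $c=a_2$, which minimizes $s(\cdot;\bar a)$, and the bracket is again nonnegative. So (4) holds at $t$ for this $c$, and the convex function $W_t$ is maximal at $c$. Adding $V_t(c)s(\cdot;c)$ makes $c$ the unique maximizer of $U_t$. Hence $a_t=c$, which completes the induction.

At a corner $a$, the difference $U_t(a)-V_t(a)=s(a;\bar a)(u_1-\bar u_t)$ is bounded. The lemma therefore applies with $G=\{0,1\}$.

**Step 2.** *Given $m\ge1$, there is a $\bar u_0$ such that $\bar u_1\ge\bar u_0$ forces at least $m$ uses of each corner.*

Let $M$ bound the absolute utilities of $0$, $1$ and $\bar a$. If $\bar u_1>M$, Step 1 applies. With $\delta=s(1;\bar a)-s(0;\bar a)\in(-1,1)$, we then have
$$\big|\,U_t(0)-U_t(1)-\bar u_t\,[\,n_t(1)-n_t(0)+\delta\,]\,\big|\le Mt .$$
Since $\bar u_t+M\ge\beta^{t-1}(\bar u_1+M)$, a large $\bar u_0>M$ ensures $(1-|\delta|)\bar u_t>Mt$ for all $t\le2m+1$. In these periods the less used corner is chosen whenever the counts differ. Each corner is therefore chosen $m$ times.

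**Step 3.** By symmetry, assume $\mu_1\ge\mu_0$. If $\mu_1>\mu_0$, use the strong law to choose $m$ such that
$$E=\Big\{\tfrac1k\textstyle\sum_{i\le k}Y_{1,i}>\mu_0\text{ for all }k\ge m\Big\}$$
has probability at least $1-\varepsilon$. If $\mu_1=\mu_0$, take $m=1$. Choose $\bar u_0$ as in Step 2, and discard the null event $u_1\in\{\mu_0,\mu_1\}$. There are two possibilities.

(a) *Both corners are chosen infinitely often.* Then $x=\max\{u_1,\mu_1\}$. Part (ii) of the lemma gives $B$ on $\tilde S$ and $R$ outside $\tilde S$.

(b) *Eventually only one corner $c$ is chosen.* Then part (i) forces $g_c=0$, so
$$\mu_c=x\ge\max\{u_1,x_{1-c}\}.$$
This can happen only on $\tilde S$. If $\mu_1>\mu_0$ and $E$ occurs, then $x_1>\mu_0$, so $c=1$.

Hence $R$ occurs almost surely outside $\tilde S$.

Let $\mu_1>\mu_0$. Then $B$ occurs almost surely on $\tilde S\cap E$. As $E$ is independent of $u_1$, we get $P(B)\ge(1-\varepsilon)P(\tilde S)$. On $\tilde S$, one corner has frequency zero in both (a) and (b), which excludes $R$. So $P(R)=1-P(\tilde S)$, and the proposition is proved for distinct means.

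**Step 4.** Let $\mu_0=\mu_1=\mu$. Then $P(B)=1$ by Step 1, and it remains to show that $P(R\cap\tilde S)=0$.

Put $Z_a(n)=\sum_{i\le n}(Y_{a,i}-\mu)$ and
$$F_k=\{Z_1(n)>\sqrt k\ \text{ and }\ Z_0(n)<0\ \text{ for all }k\le n\le4k\}.$$
By Donsker's theorem (Billingsley 1999), the linearly interpolated walks $r\mapsto Z_a(kr)/\sqrt k$ converge in law in $C[0,4]$ to independent Brownian motions with positive variances. Hence $\liminf P(F_k)>0$, and infinitely many $F_k$ occur with positive probability. This last event is invariant under finite permutations of the i.i.d. pairs $(Y_{0,i},Y_{1,i})$. Such events have probability zero or one (Hewitt and Savage 1955), so it is almost sure.

On $R\cap\tilde S$, both counts are asymptotic to $t/2$, so $X_t-X_{t-1}=O(1/t)$. Rule (1) reads
$$\bar u_t-X_t=\beta(\bar u_{t-1}-X_{t-1})+\beta(X_{t-1}-X_t),$$
and so $\bar u_t-X_t=O(1/t)$.

Take a large $k$ for which $F_k$ occurs, and let $3k\le t\le7k$. Both counts lie in $[k,4k]$. Therefore $X_t=X_t(1)$ and $X_t(1)-X_t(0)>1/(4\sqrt k)$, which gives
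$$U_t(1)=O(1),\qquad U_t(0)\le-\sqrt k/4+O(1).$$
So act $0$ is never chosen between periods $3k$ and $7k$, for infinitely many $k$. This contradicts $\pi(0)=1/2$. ∎

### Proof of Proposition 2

Either hypothesis gives $\bar u_2>u_1$. By Step 1 above, the lemma applies with $G=\{0,1\}$. By (iii), both corners are chosen infinitely often, so $x=\max\{u_1,\mu_0,\mu_1\}$. By (ii), almost surely $B$ occurs on $\tilde S$ and $R$ occurs outside it. If $\mu_0\ne\mu_1$, then $B$ gives one corner frequency zero. Thus $B\cap R$ is null, and both equalities follow. ∎

### Proof of Proposition 3

Let $G=\{0,1/l,\dots,1\}$. As long as only acts of $G$ have been used, $U_t=V_t$ on $G$. I show by induction that $a_t\in G$ and $V_t(b)\le0$ for all $b\ne a_t$. This is clear for $t=1$.

Suppose $t$ is satisfactory. By (3), $c=a_{t-1}$ is the only act with positive weight. For $a\ne c$,
$$U_t(a)\le V_t(c)s(a;c)<V_t(c)=U_t(c),$$
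so $a_t=c$.

Suppose $t$ is unsatisfactory. All weights are nonpositive, so $U_t$ is convex on each interval between neighboring points of $G$. If a maximizer lies inside such an interval, then $U_t$ is constant on it, and one endpoint is a maximizer nearer to $a_{t-1}$. Assumption 3 therefore gives $a_t\in G$.

The lemma now applies. By (iii), every act of $G$ is chosen infinitely often. Since $a_1\in G$, we have $x=\max_G\mu_a$, and (ii) gives the result. ∎

**Remark 2 (a corner as first act).** Let $f$ be strictly decreasing and strictly concave, let $\bar a\in\{0,1\}$, and suppose $\bar u_2>u_1$. By induction, $a_t$ is a corner and $V_t(1-a_t)<0$ for all $t\ge2$.

For $t=2$ this holds with $a_2=1-\bar a$. For $t>2$, put $c=a_{t-1}$. Either rule keeps $V_t(1-c)$ negative. If $V_t(c)>0$, then $c$ is the unique maximizer, and otherwise $U_t$ is strictly convex. So a corner is chosen. Since $U_t=V_t$ at the corners, the unchosen one has negative weight.

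Steps 2 and 3 and the proof of Proposition 2 now apply with $\delta=0$ and $x=\max\{x_0,x_1\}$. They give $P(B)\ge1-\varepsilon$ under (1) for large $\bar u_1$, and $P(B)=1$ under (2). In both cases $P(R)=0$ if $\mu_0\ne\mu_1$. The inequality in Proposition 1 thus extends to a corner start, while the formula for $P(R)$ does not.

## References

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Gilboa, I., and Pazgal, A. (2001). Cumulative discrete choice. *Marketing Letters* 12, 119–130.

Gilboa, I., and Schmeidler, D. (1995). Case-based decision theory. *Quarterly Journal of Economics* 110, 605–639.

Gilboa, I., and Schmeidler, D. (1996). Case-based optimization. *Games and Economic Behavior* 15, 1–26.

Gilboa, I., and Schmeidler, D. (1997). Cumulative utility consumer theory. *International Economic Review* 38, 737–761.

Guerdjikova, A. (2004). A note on case-based optimization with a non-degenerate similarity function. Working paper.

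Guerdjikova, A. (2008). Case-based learning with different similarity functions. *Games and Economic Behavior* 63, 107–132.

Hewitt, E., and Savage, L. J. (1955). Symmetric measures on Cartesian products. *Transactions of the American Mathematical Society* 80, 470–501.

Lattimore, T., and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
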